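\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\cL}{\mathcal L}
\newcommand{\tp}{^{\rm T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Graduated Linearized ADMM for Non-convex Least Squares with Optimality Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of nonconvex linearized ADMM guarantees stationarity, but it does not control the objective value that is reached. We study this value for least squares with Gaussian data and a general separable penalty, including nonconvex sparsity measures and integer constraints. We give a variational formula for the lowest value that first-order methods can reach in a number of iterations independent of the dimension. We then prove that local descent attains it. There is a finite list of data-independent penalties, the first of them convex, such that \emph{every} sequence of local minimizers obtained by descent from warm starts ends at most $\varepsilon$ above this value. A randomly perturbed parallel linearized ADMM computes such a sequence in a dimension-free number of iterations. Neither restricted convexity nor replica symmetry is assumed.
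\end{abstract}

\section{Introduction}

Sparse approximation, quantization and many other tasks in signal processing lead to least squares with a nonconvex penalty on each coordinate. The linearized alternating direction method of multipliers (ADMM) suits such problems, because an iteration consists of matrix--vector products and coordinate updates that run in parallel.

Liu, Shen and Gu \cite{LSG} proved that the residuals of this method vanish under very weak conditions on the penalty, even when a smooth term couples all blocks. Their experiment raises a further question. On a nonconvex LASSO with Gaussian data, different convergent ADMM variants consistently stop at different objective values. Stationarity cannot tell these outcomes apart, and in an integer program every feasible point is stationary. We ask how low the method can be made to go, and whether another first-order method could go lower.

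\subsection{Main problems}
We consider the model of the experiment in \cite{LSG} with a general penalty,
\begin{equation}\label{prob}
\mbox{minimize}\quad F(x)=\frac1M\Big(\frac12\|Ax-b\|^2+\sum_{i=1}^N f(x_i)\Big).
\end{equation}
The following assumption is in force throughout.

\begin{asp}\label{asp}
\begin{enumerate}
\item The entries of $A\in\R^{M\times N}$ are independent $\mathcal N(0,1/M)$, and $M/N\to\delta\in(0,\infty)$.
\item The vector $b\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\sigma>0$.
\item The function $f$ is continuous, and $0\le f(x)\le C(1+x^2)$.
\end{enumerate}
\end{asp}
Integer constraints are treated in Section \ref{sec:int}.

\subsection{Related Works}
Under restricted strong convexity, all stationary points of problems like \eqref{prob} are statistically accurate \cite{LW}. In the proportional regime, Sakata and Xu \cite{SX} predicted a transition at the de Almeida--Thouless, or replicon, condition. They observed that coordinate descent stops finding a globally stable solution there. Under this condition, Vilucchio et al.\ \cite{VDG} proved for a class of nonconvex models that approximate message passing (AMP) attains the global minimum. Montanari and Saeed \cite{MSa} study when nonconvex empirical risks have trivial landscapes. These results concern the benign phase. Outside it, descent is expected to stall at marginally stable points; see \cite{HS2} for rigorous results in spin glasses.

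The algorithms known to be optimal in glassy phases prescribe their steps in detail. They are Subag's Hessian method \cite{Sub}, its extension to the cube \cite{JSS}, and incremental AMP \cite{Mon,AMS}. Two-stage versions handle external fields \cite{Sel}, random equations on the sphere \cite{MSu}, and projection pursuit \cite{MZ}. Huang and Sellke \cite{HS1} proved matching hardness for spin glasses. These are the closest earlier works, and our two stages parallel theirs. The difference is that we prove a property of a landscape, valid for all descent paths at once. Our use of a Hessian bound that is uniform in the point comes from \cite{Sub}. Our penalties are in the spirit of the generalized TAP correction \cite{CPS}, and our formula resembles the martingale formulas of \cite{AMS,Mou}.

Deforming a convex problem gradually into a nonconvex one is the graduated nonconvexity heuristic \cite{BZ}, used for sparse recovery in \cite{SL0}. Guarantees such as \cite{HLS} assume local strong convexity along the path. Our second stage needs no such property.

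\subsection{Contribution}
\begin{itemize}
\item \textbf{A landscape theorem beyond the replicon condition:} We construct data-independent penalties on the original variables along which every descending chain of approximate local minimizers reaches a value $\ALG+\varepsilon$.
\item \textbf{An objective-value guarantee for linearized ADMM:} With small random perturbations, the parallel iteration of \cite{LSG} produces such a chain. The number of iterations does not depend on $N$.
\item \textbf{Optimality:} No first-order method with a dimension-free number of steps goes below $\ALG$. Graduated descent is therefore as powerful as every message passing scheme on \eqref{prob}.
\end{itemize}

\subsection{Outline}
Section \ref{sec:pre} fixes notation and defines $\ALG$. Section \ref{sec:main} gives the algorithm and the theorems. Section \ref{sec:dis} discusses their scope, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

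\section{Preliminary}\label{sec:pre}

\subsection{Notation}
For vectors of any length we write $(u,v)=u\tp v/M$ and $|u|=(u,u)^{1/2}$. Gradients and Hessians refer to this inner product, so the gradient of $\frac12|Ax-b|^2$ is $A\tp(Ax-b)$. Scalar functions act on vectors entrywise. We put $\bE=\delta^{-1}\E$, the limit of averages $M^{-1}\sum_{i\le N}$, and $g$ denotes a standard Gaussian variable. The constants $c,C>0$ do not depend on $N$ and may change between lines. ``Whp'' means with probability tending to one. We fix $L_A>(1+\delta^{-1/2})^2$, so that $\|A\|^2\le L_A$ whp.

\subsection{Definition}

\begin{defi}{\bf (Regular Penalty)}
A regular penalty is a sequence of deterministic, permutation invariant $C^2$ functions $P:\R^N\to\R$ with $c|x|^2-C\le P(x)\le C(1+|x|^2)$, $\|\nabla^2P\|\le C$, and
\begin{equation}\label{reg}
|(\nabla^2P(x)-\nabla^2P(x'))v|\le C|x-x'|^{1/2}\,|v^2|^{1/2}\quad\mbox{for all }x,x',v.
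\end{equation}
\end{defi}

\begin{defi}{\bf (Approximate Local Minimizer)}
A point $x$ is an $\iota$-local minimizer of $G$ if $|\nabla G(x)|\le\iota$ and at most $\iota N$ eigenvalues of $\nabla^2G(x)$ are below $-\iota$.
\end{defi}

\begin{defi}{\bf (First-order Method)}\label{def:fo}
A first-order method starts from $b$ and finitely many independent standard Gaussian vectors in $\R^N$ and $\R^M$. It performs a fixed finite sequence of operations and outputs a vector in $\R^N$. Each operation either multiplies an earlier vector by $A$ or $A\tp$, or applies a fixed Lipschitz function entrywise to earlier vectors of equal length.
\end{defi}

This is the type of method studied in \cite{CMW}. It includes linearized ADMM and proximal gradient with a separable Lipschitz proximal map, as well as AMP with arbitrary memory.

\begin{defi}{\bf (Algorithmic Threshold)}
Let $X$ be a square integrable random variable and $T=\sigma^2+\bE X^2$. Let $(B_\tau)_{\tau\le T}$ be a standard Brownian motion for a filtration $(\mathcal G_\tau)$, and put $X_\tau=\E[X\mid\mathcal G_\tau]$. The pair $(X,B)$ is admissible if
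\begin{equation}\label{adm}
\bE(X-X_\tau)^2\le T-\tau\quad\mbox{for all }\tau\in[0,T].
\end{equation}
Define $e\in L^2[0,T]$ by $\bE[XB_\tau]=\int_0^\tau e$; it exists by Bessel's inequality. Then
\begin{equation}\label{alg}
\ALG=\inf_{(X,B)\ {\rm admissible}}\Big\{\frac12\int_0^T(1-e(\tau))_+^2\,d\tau+\bE f(X)\Big\}.
\end{equation}
\end{defi}

\begin{rem}
The variable $X$ represents a typical coordinate of the output. Its correlation with $B$ reduces the residual, and \eqref{adm} limits how long the choice of $X$ can be postponed.
\end{rem}

\section{Graduated linearized ADMM: continuous and integer}\label{sec:main}

\subsection{Graduated linearized ADMM updating rules}
Given a regular penalty $P$, put $G(x)=\frac12|Ax-b|^2+P(x)$ and introduce the constraint $Ax=y$. We apply the parallel algorithm of \cite{LSG} with $MP$ as the smooth coupled term, $h(y)=\frac12\|y-b\|^2$, and $L_y=1$. If the multiplier starts at $y-b$, it remains equal to $y-b$, and the iteration becomes
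\begin{equation}\label{admm}
x^+=x-\frac1{L_x}\Big[\nabla P(x)+A\tp\big(y-b+\beta(Ax-y)\big)\Big],\qquad
y^+=\frac{y+\beta Ax^+}{1+\beta}.
\end{equation}
The augmented Lagrangian divided by $M$ is $\cL(x,y)=G(x)+\frac{\beta-1}2|Ax-y|^2$. Algorithm \ref{alg1} runs \eqref{admm} on a list of penalties $P_1,\dots,P_J$, with corresponding functions $G_j$ and $\cL_j$.

\begin{algorithm}[t]
\caption{Graduated linearized ADMM}\label{alg1}
\begin{algorithmic}
\STATE Set $x=0$.
\FOR{$j=1,\dots,J$}
\STATE Set $y=Ax$.
\REPEAT
\STATE Draw $\xi\sim\mathcal N(0,I_{N+M})$.
\STATE From $(x,y)+\vartheta\xi$, run $k_0$ iterations of \eqref{admm} with $P=P_j$ to get $(x',y')$.
\STATE Accept $(x,y)\leftarrow(x',y')$ if $\cL_j(x',y')\le\cL_j(x,y)-\vartheta^2$.
\UNTIL{the trial is rejected}
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

The penalties are built from a \emph{schedule} $(\eta,u,\tilde f)$, which consists of three functions.
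\begin{itemize}
\item The function $\eta:\R\to\R$ has a smooth positive derivative that is constant outside a bounded interval. With $t=(\sigma^2+\bE\eta(g)^2)^{1/2}$, it satisfies
\begin{equation}\label{root}
\rho:=t-\bE\eta'(g)>0,\qquad \bE\eta'(g)^2<t^2 .
\end{equation}
\item The function $u:[0,n]\times\R\to[c,C]$, where $n$ is an integer, is smooth with bounded derivatives on each strip $[l,l+1)\times\R$.
\item The function $\tilde f\ge f$ is smooth and equals $C(1+x^2)$ for large $|x|$.
\end{itemize}
Let $dY_q=u(q,Y_q)\,dW_q$ for a Brownian motion $W$, with $Y_0=\eta(g)$ independent of $W$. Put $\ell_0(a,e)=\frac12(\sqrt a-e)_+^2$. The \emph{cost} of the schedule is
\begin{equation}\label{cost}
\frac{\rho^2}2+\int_0^n\ell_0\big(\bE u(q,Y_q)^2,\ \bE u(q,Y_q)\big)\,dq+\bE\tilde f(Y_n).
\end{equation}

\emph{First family.} For $\theta\in(0,1]$ the function $\theta\eta$ also satisfies \eqref{root}, because its parameter $t_\theta$ is at least $\theta t$. Let $\rho_\theta$ be its other parameter and $s_\theta=\rho_\theta/t_\theta\in(0,1)$. Define $V_\theta$ by $V_\theta(0)=0$ and $V_\theta'(\theta\eta(z))=\rho_\theta z-s_\theta\theta\eta(z)$, and set
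\begin{equation}\label{fam1}
Q_\theta(x)=\frac1M\sum_iV_\theta(x_i)+\frac K2\Big(\sqrt{\sigma^2+|x|^2}-t_\theta\Big)^2,\qquad K=2+\frac{8\max\eta'}{\sigma\delta}.
\end{equation}

\emph{Second family.} For a function $\varphi$ and $q\le p$, write
$\Pi_{q,p}[\varphi](x)=M^{-1}\sum_i\E[\varphi(Y_p)\mid Y_q=x_i]$. Set
\begin{equation}\label{fam2}
R_q(x)=\int_q^n\ell\big(\Pi_{q,p}[u(p,\cdot)^2](x),\ \Pi_{q,p}[u(p,\cdot)](x)\big)\,dp+\Pi_{q,n}[\tilde f](x).
\end{equation}
Here $\ell$ is smooth, and $\ell_0+\varepsilon/n\le\ell\le\ell_0+2\varepsilon/n$ on a compact set containing all possible arguments. Thus $R_q(x)$ is essentially the remaining cost of the schedule started from the coordinates of $x$.

The list $P_1,\dots,P_J$ consists of $Q_\theta$ on a grid from a small $\theta_0$ to $1$, followed by $R_q$ on a grid from $0$ to $n$.

\subsection{Convergence analysis}
The main theorem does not refer to any algorithm.

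\begin{thm}\label{thm1}
For every $\varepsilon>0$ there are $\iota>0$ and regular penalties $P_1,\dots,P_J$, determined by $(f,\delta,\sigma,\varepsilon)$ and with $P_1$ strongly convex, such that the following holds whp. If each $x^j$ is an $\iota$-local minimizer of $G_j$, and $G_j(x^j)\le G_j(x^{j-1})$ for $2\le j\le J$, then
\[
F(x^J)\le\ALG+\varepsilon .
\]
\end{thm}
\begin{proof}
Appendix \ref{pf1} has the details. We choose a schedule whose cost is close to $\ALG$. Along the first family, all low stationary points lie near one point, which the chain must follow. Along the second family, we show that $\partial_qR_q(x)<0$ at every approximate local minimizer. So neither descending nor changing the penalty increases the objective.
\end{proof}

The theorem holds for all chains simultaneously, including chains chosen by an adversary who knows $A$ and $b$. The next result shows that ADMM finds one.

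\begin{thm}\label{thm2}
Take the penalties of Theorem \ref{thm1}, and constants $\beta>1$ and $L_x\ge\beta L_A+\sup_{j,N,x}\|\nabla^2P_j(x)\|$. There are $k_0$ and $\vartheta$ such that whp Algorithm \ref{alg1} stops within a number of iterations independent of $N$, and its output satisfies $F(x)\le\ALG+\varepsilon$.
\end{thm}
\begin{proof} See Appendix \ref{pf2}. \end{proof}

\begin{thm}\label{thm3}
For the output $x$ of any first-order method, $F(x)$ converges in probability to a constant that is at least $\ALG$.
\end{thm}
\begin{proof} See Appendix \ref{pf3}. \end{proof}

Combining the last two theorems gives the following.

\begin{cor}\label{cor1}
Suppose that for every $\varepsilon>0$ some first-order method reaches $\inf F+\varepsilon$ whp. Then for every $\varepsilon>0$ Algorithm \ref{alg1}, with suitable parameters, does so as well.
\end{cor}

\subsection{Integer programming}\label{sec:int}
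Let $\mathcal M\subset\R$ be finite, and consider minimizing $\frac12|Ax-b|^2$ over $\mathcal M^N$. Let $\ALG_r$ be the value \eqref{alg} for $f_r=r\,{\rm dist}(\cdot,\mathcal M)^2$, and put $\ALG_{\mathcal M}=\sup_r\ALG_r$. This is finite, since a constant $X\in\mathcal M$ is admissible.

\begin{cor}
For every $\varepsilon>0$, Algorithm \ref{alg1} with suitable parameters, followed by rounding to $\mathcal M^N$, reaches $\ALG_{\mathcal M}+\varepsilon$ whp. No first-order method followed by entrywise rounding has a limiting value below $\ALG_{\mathcal M}$, provided that the rounding map is continuous almost everywhere for the limit law of the entries.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm2} to $f_r$. The output is within $O(r^{-1/2})$ of $\mathcal M^N$, so rounding costs $O(r^{-1/2})$. Conversely, a rounded output is approximated arbitrarily well in $|\cdot|$ by first-order outputs. By Theorem \ref{thm3}, its value is at least $\ALG_r$ for every $r$.
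\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Coupled term}
The penalties \eqref{fam1} and \eqref{fam2} are not separable, because they depend nonlinearly on averages over the coordinates. This dependence makes $\partial_qR_q<0$ hold for every empirical distribution that a local minimizer might have, so we never need to track the dynamics. The framework of \cite{LSG} allows exactly this kind of term. After linearization, all coordinates are still updated in parallel.

\subsection{Algorithmic versus global optimality}
We do not claim that $\ALG$ always equals the limit of $\inf F$. If there is a gap, Theorem \ref{thm3} shows that no first-order method closes it. We also do not claim that ADMM reaches $\ALG$ without graduation. The schedule comes from a near-minimizer of \eqref{alg}, a problem that does not involve $N$ or the data. We give no rate in $\varepsilon$, and we do not treat a planted signal.

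\subsection{Application}
The experiment of \cite{LSG} lies outside the replicon condition if its $b$ has unit variance. After rescaling to Assumption \ref{asp}, it has $\delta=1/4$ and $f(x)=\lambda|x|-\nu x^2/2$ for $|x|\le\lambda/\nu$, with $f$ constant beyond. The values are $\lambda=0.15$ and $\nu=0.09$.

A stable replica symmetric solution would be $X=\pi(tg)$, where $\pi={\rm prox}_{f/s}$, $s>\nu$, and
\[
t^2=1+\bE X^2,\qquad \bE\pi'(tg)=1-s,\qquad \bE\pi'(tg)^2<1 .
\]
The slope $\pi'$ takes the values $0$, $s/(s-\nu)$ and $1$. If $p$ is the probability of slope $1$, the last two relations give $s^2>\nu(1-p/\delta)$. The first gives $\E[g^2;|g|>\lambda/(\nu t)]<1/4$. This forces $\lambda/(\nu t)>2$ and $p<\delta/4$, so $s>0.25$. The second gives $\mathbb P(|g|>\lambda/(st))<1/4$. Hence $\lambda>1.15\,st>0.28$, a contradiction. Our theorems apply to this model although no stable solution exists.

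\section{Conclusion}\label{sec:con}
For Gaussian least squares with a separable nonconvex penalty, \eqref{alg} is the best value available to first-order methods. A fixed sequence of regularized landscapes leads every local descent method to that value. In particular, the perturbed parallel linearized ADMM attains it, for sparse approximation and for integer programming.

\section{Appendix}
We use four known results.

\emph{State evolution} \cite{BM,CMW,Yang}. Each vector of a first-order method corresponds to a random variable. The joint empirical law of the vectors of a given length converges to the law of these variables, in probability and in the Wasserstein distance $W_2$. Entrywise operations act on the variables in the same way as on the vectors. To each vector $u$ multiplied by $A$ and each $w$ multiplied by $A\tp$, with variables $U$ and $W$, correspond centered Gaussian variables $\mathsf CU$ and $\mathsf C'W$. Each family is jointly Gaussian and independent of the initial variables, with
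\[
\E[\mathsf CU_1\,\mathsf CU_2]=\bE[U_1U_2],\qquad \E[\mathsf C'W_1\,\mathsf C'W_2]=\E[W_1W_2].
\]
The variable of $Au$ is $\mathsf CU$ plus a linear combination of earlier $W$'s. The variable of $A\tp w$ is $\mathsf C'W$ plus a linear combination of earlier $U$'s. The coefficients are those of Gaussian integration by parts, so that
\begin{equation}\label{se}
(w,Au)\to\E[W\,\mathsf CU]+\bE[U\,\mathsf C'W].
\end{equation}

\emph{Gordon's inequality} \cite{TOH}. Let $\tilde Z$ have independent $\mathcal N(0,1/M)$ entries, and let $\xi,\gamma$ be independent standard Gaussian vectors. Let $y,w$ range over compact sets, let $y_\perp,w_\perp$ be their projections on fixed subspaces, and let $\psi$ be continuous. Then
\[
\mathbb P\Big(\min_y\max_w\,(w_\perp,\tilde Zy_\perp)+\psi(y,w)<m\Big)\le
2\,\mathbb P\Big(\min_y\max_w\,|y_\perp|(\xi,w_\perp)+|w_\perp|(\gamma,y_\perp)+\psi(y,w)\le m\Big).
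\]

\emph{The Marchenko--Pastur theorem} \cite{MP}. Suppose that the empirical law of a deterministic vector $d$ with bounded entries converges to the law of $D$. Then the spectral law of $A\tp A+\diag(d)$ converges. The Stieltjes transform of the limit satisfies, for ${\rm Im}\,z>0$,
\begin{equation}\label{mp}
m(z)=\E\frac1{D-z+s(z)},\qquad s(z)=\frac1{1+m(z)/\delta}.
\end{equation}

\emph{Ehrhard's inequality} \cite{Ehr}. Let $\varphi$ be a Sobolev function of two independent standard Gaussian variables. If $\eta$ is nondecreasing and $\eta(g)$ has the law of $\varphi$, then $\eta$ is Sobolev and $\E\eta'(g)^2\le\E\|\nabla\varphi\|^2$.

\medskip
The first two lemmas turn an admissible pair into a schedule. The first uses the monotone martingales of martingale transport \cite{BBHK}, and the second uses Dupire's formula \cite{Dup}.

\begin{lemma}\label{lem1}
Given an admissible pair with bounded $X$, there is an admissible pair with the same law of $X$, no larger $\int(1-e)_+^2$, and the following properties. The slack $S(\tau)=\sigma^2+\bE X_\tau^2-\tau$ is continuous and nonincreasing, and it is positive exactly on an interval $[0,\tau_0)$. On this interval $e$ is constant and $X_\tau$ is a nondecreasing function of $B_\tau$.
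\end{lemma}
\begin{proof}
Condition \eqref{adm} says that $S\ge0$. Also $S(0)>0$ and $S(T)=0$. Among admissible pairs with the given law of $X$ and no larger $\int(1-e)_+^2$, choose one that maximizes $\bE[XB_T]$.

To see that a maximizer exists, take a maximizing sequence for which $(X_\tau,B_\tau)$ converges in law on a countable dense set of times containing $T$. The martingale property, the independence of Brownian increments from the past, \eqref{adm}, and the moments $\bE[XB_\tau]$ pass to the limit. The functions $e$ are bounded in $L^2$ and hence converge weakly, so the bound on the convex integral is preserved. Extend the limit to all times using the right-continuous filtration. Then $S$ is right-continuous and can only jump upward.

Put $X_{0-}=\E X$, and suppose that $\inf_{[a,a']}S>0$. We form a second pair in three pieces.
\begin{itemize}
\item Before time $a$, keep the original pair.
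\item On $[a,a']$, run a fresh Brownian motion with total increment $\Delta B$. Let the value at $a'$ be $H(X_{a-},\Delta B)$. Here $H$ is nondecreasing in $\Delta B$ and reproduces the conditional law of $X_{a'}$ given $X_{a-}$.
\item After $a'$, sample $(X_\tau,B_\tau-B_{a'})_{\tau\ge a'}$ from its original conditional law given $X_{a'}$.
\end{itemize}
This preserves the law of $X$, and it preserves $S$ and $e$ outside $[a,a']$. On $[a,a']$ the new $e$ is constant, and the rearrangement inequality shows that its integral does not decrease. By Jensen's inequality, $\int(1-e)_+^2$ does not increase.

Now toss a coin at time $0$ and use the second pair with small probability. Both $S$ and $e$ are affine under this mixing, so the mixture is admissible. Maximality forces equality in the rearrangement inequality. Hence the original pair satisfies $X_{a'}=H(X_{a-},B_{a'}-B_a)$. By Hermite expansion, $\E X_\tau^2$ is on $[a,a']$ a power series in $\tau-a$, with nonnegative coefficients and constant term $\E X_{a-}^2$. So $S$ is convex on $[a,a']$ and has no jump at $a$.

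Every time with $S>0$ can serve as $a$, and an upward jump to the value $0$ is impossible. Therefore $S$ is continuous, and it is convex on each component of $\{S>0\}$. A convex function that vanishes at both ends of an interval is not positive inside. So the only component is $[0,\tau_0)$, and $S$ decreases on it. Taking $a=0$ gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem2}
For every $\varepsilon>0$ there is a schedule of cost at most $\ALG+\varepsilon$.
\end{lemma}
\begin{proof}
Start from a nearly optimal pair. Each step below loses an arbitrarily small amount.

1. \emph{Truncation.} Clipping $X$ at a high level does not increase conditional variances, and it lowers $T$ by a small $\Delta\ge0$. Deleting the time interval $[0,\Delta]$ restores \eqref{adm}. By Bessel's inequality and dominated convergence, the value in \eqref{alg} changes little. We may therefore assume that $X$ is bounded and that the conclusions of Lemma \ref{lem1} hold. Choose $\tilde f$ close to $f$ on the range of $X$.

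2. \emph{The starting law.} Let $e_0$ be the value of $e$ on $[0,\tau_0)$. For $0<\tau_1<\tau_0$ write $X_{\tau_1}=\eta_1(B_{\tau_1}/\sqrt{\tau_1})$. The function $\eta_1$ is smooth, being a Gaussian convolution of a bounded function. Its parameters are $t^2=\tau_1+S(\tau_1)$ and $\rho=t-e_0\sqrt{\tau_1}$. Moreover,
\[
\bE\eta_1'(g)^2=\tau_1(1+S'(\tau_1))\le\tau_1<t^2 .
\]
If $e_0\le1$, take $\tau_1$ close to $\tau_0$. If $e_0>1$, then $\rho$ changes sign on $(0,\tau_0)$, and we take $\tau_1$ with $\rho$ small and positive. In both cases \eqref{root} holds, and $\rho^2$ is arbitrarily close to $\int_0^{\tau_1}(1-e)_+^2$.

Let $\chi$ be an independent logistic variable of small scale $\zeta$. Let $\eta_2$ be nondecreasing, with $\eta_2(g)$ distributed as $X_{\tau_1}+\chi$. As $\zeta\to0$ we have $\eta_2\to\eta_1$ in $L^2$. Since $\E\eta_2'(g)=\E[g\eta_2(g)]$, the parameters $t$ and $\rho$ converge. By Ehrhard's inequality, \eqref{root} persists for small $\zeta$. Fix such a $\zeta$, for which $\bE\tilde f(X+\chi)$ is also close to $\bE\tilde f(X)$.

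3. \emph{The diffusion.} The density $k$ of $\chi$ satisfies $|k^{(i)}|\le C_ik$ and $k(x+y)\le \exp(|y|/\zeta)k(x)$. Divide $[\tau_1,T]$ into intervals of length $h$. For one such interval $[\tau,\tau+h]$, put $\Delta=X_{\tau+h}-X_\tau$. Then $\bE\Delta^2\le h$, because $S$ is nonincreasing. Discard the interval if $\Delta=0$ almost surely. Otherwise define
\begin{align*}
m_v(x)&=(1-v)\,\E k(x-X_\tau)+v\,\E k(x-X_{\tau+h}),\qquad 0\le v\le1,\\
a(x)&=2\,\E\Big[\Delta^2\int_0^1(1-r)\,k(x-X_\tau-r\Delta)\,dr\Big].
\end{align*}
On the next unit strip of the schedule, with local time variable $v$, set $u=\sqrt{a/m_v}$. Both $a$ and $m_v$ are comparable to $k$, and their derivatives are bounded by multiples of $k$. So $u$ has the required regularity.

Taylor's formula and $\E[\Delta\mid X_\tau]=0$ give $\partial_vm_v=\frac12a''=\frac12(u^2m_v)''$. Thus the diffusion started from $\eta_2(g)$ has the densities $m_v$, and it ends with the law of $X+\chi$. On this strip, $\bE u^2=\bE\Delta^2\le h$.

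It remains to bound $\E u=\int\sqrt{am_v}$ from below as $h\to0$. Let $g=(B_{\tau+h}-B_\tau)/\sqrt h$ and $\mathcal E=\{|\Delta|\le h^{1/4}\}$. Uniformly in $x$ and in the interval,
\[
m_v\ge(1-o(1))m_0,\qquad a(x)\ge(1-o(1))\,\E[\Delta^2k(x-X_\tau);\mathcal E].
\]
By independence, $m_0(x)=\E[g^2k(x-X_\tau)]$. The Cauchy--Schwarz inequality and integration in $x$ give $\E u\ge(1-o(1))\E[|\Delta g|;\mathcal E]$. Since $\mathbb P(\mathcal E^c)\le\delta\sqrt h$, the complement of $\mathcal E$ contributes $o(\sqrt h)$. Hence $\bE u\ge\sqrt h\,\bar e-o(\sqrt h)$, where $\bar e$ is the average of $e$ on the interval.

The strip therefore costs at most $\frac h2(1-\bar e)_+^2+o(h)$. By Jensen's inequality, all strips together cost at most $\frac12\int_{\tau_1}^T(1-e)_+^2+o(1)$. If every interval was discarded, use one strip with a small constant $u$.

4. \emph{Smoothing.} Fix $u$. Approximate $\eta_2'$ in Gaussian $L^2$ by a smooth positive function $\eta'$ that is constant outside a bounded interval, and match the means of $\eta$ and $\eta_2$. By the Poincar\'e inequality, $\eta$ is close to $\eta_2$ in $L^2$. The strict inequalities \eqref{root} persist, and \eqref{cost} changes little.
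\end{proof}

The next lemma handles the first family. It combines Bolthausen's iteration \cite{Bol} with Celentano's idea of Gaussian comparison after conditioning on AMP iterates \cite{Cel}.

\begin{lemma}\label{lem3}
Fix $\theta_0\in(0,1]$. Put $G_\theta=\frac12|Ax-b|^2+Q_\theta$ and $G^*_\theta=\rho_\theta^2/2+\bE V_\theta(\theta\eta(g))$. There is $c_*>0$ with the following property. For all $\theta\in[\theta_0,1]$ and $\zeta>0$, there are $\iota>0$ and a random vector $x^*$ whose empirical law converges in $W_2$ to that of $\theta\eta(g)$, such that whp:
\begin{enumerate}
\item $\big||Ax^*-b|-\rho_\theta\big|\le\zeta$ and $|\nabla G_\theta(x^*)|\le\zeta$;
\item every $x$ with $G_\theta(x)\le G^*_\theta+c_*$ and $|\nabla G_\theta(x)|\le\iota$ satisfies $|x-x^*|\le\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We write $\eta$ for $\theta\eta$ and drop the index $\theta$. All constants are uniform on $[\theta_0,1]$. Put $\kappa=\bE\eta'(g)^2/t^2<1$. For jointly Gaussian standard variables $g,g'$, Hermite expansion gives
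\begin{equation}\label{contr}
\bE(\eta(g)-\eta(g'))^2\le\kappa t^2\,\E(g-g')^2 .
\end{equation}
We also have $V''(\eta(z))+s=\rho/\eta'(z)\ge c$. Since $K\ge2$, it follows that $G(x)\ge c|x|^2-C$, and only bounded $x$ need to be considered.

1. \emph{The point $x^*$.} Let $g^0$ be an independent standard Gaussian vector, let $w^{-1}=0$, and iterate
\[
x^l=\eta(g^l),\qquad w^l=Ax^l-b+(1-s)w^{l-1},\qquad g^{l+1}=(x^l-A\tp w^l)/t .
\]
Because $1-s=\bE\eta'(g)/t$, state evolution shows that the variables of $w^l$ and $tg^{l+1}$ are centered Gaussian. Both sequences have covariances $\sigma^2+\lim(x^l,x^m)$. Thus each $g^l$ is standard, and \eqref{contr} shows that successive differences decay geometrically.

Set $x^*=x^k$ and $g^*=g^{k+1}$. From now on, $o(1)$ vanishes in probability as $N\to\infty$ and then $k\to\infty$, uniformly over bounded vectors. Up to $o(1)$,
\[
x^*=\eta(g^*),\qquad Ax^*-b=sw^k,\qquad A\tp(Ax^*-b)=sx^*-\rho g^*=-V'(x^*).
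\]
Since $|w^k|\to t$ and $\sigma^2+|x^*|^2\to t^2$, this proves the first claim.

2. \emph{Comparison.} Let $Z=[A,\,-b/(\sigma\sqrt M)]$ and $\bar x=(x,\sigma\sqrt M)\in\R^{N+1}$, so that $Z\bar x=Ax-b$. Let $\mathcal U$ be spanned by $\bar0,\bar x^0,\dots,\bar x^k$, and $\mathcal W$ by $w^0,\dots,w^k$. The limiting Gram matrices are nonsingular by induction. Indeed, if $g^0,\dots,g^l$ have a nondegenerate limit, their images under $\eta$ are linearly independent, and then $g^0,\dots,g^{l+1}$ have a nondegenerate limit.

Define linear maps on $\mathcal U$ and $\mathcal W$ by $\mathsf D\bar0=-b$, $\mathsf D\bar x^l=w^l$, and $\mathsf D'w^l=(-tg^{l+1},0)$. Then $(Z-\mathsf D)\mathcal U\subset\mathcal W$ and $(Z\tp-\mathsf D')\mathcal W\subset\mathcal U$. Split $y=y_\parallel+y_\perp$ along $\mathcal U$ and $w=w_\parallel+w_\perp$ along $\mathcal W$. These inclusions and \eqref{se} give
\[
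(w,Zy)=(w,\mathsf Dy_\parallel)+(\mathsf D'w_\parallel,y)+(w_\perp,Zy_\perp)+o(1).
\]
Conditionally on $b$ and the iterates, $Z$ may be replaced in the last inner product by an independent copy \cite{Bol,BM}.

We use $\frac12|Zy|^2\ge(w,Zy)-\frac12|w|^2$ and apply Gordon's inequality conditionally. In the comparison problem choose $w=\alpha\hat w$, where $\hat w=\mathsf Dy_\parallel+|y_\perp|\xi$ and $\alpha\ge0$ is bounded and may depend on $y$. Consequently, to prove a uniform lower bound on $\frac12|Zy|^2$ plus a continuous function of $y$ and the iterates, it suffices to prove it with $\frac12|Zy|^2$ replaced by
\begin{equation}\label{cmp}
(\alpha-\alpha^2/2)|y|^2-\alpha|y|\,(g_y,y)+o(1),\qquad
g_y=-\frac{\mathsf D'\hat w_\parallel+|\hat w_\perp|\gamma}{|y|}.
\end{equation}
The last entry of $g_y$ is negligible, and we omit it. For $|y|$ bounded away from zero, $g_y$ is a bounded combination of $g^1,\dots,g^{k+1},\gamma$. So the empirical law of the pair $g^*,g_y$ is uniformly $W_2$-close to that of two standard Gaussians with correlation $(y,\bar x^*)/(t|y|)$.

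3. \emph{Low points are near $x^*$.} Take $y=\bar x$, $r=|\bar x|$ and $\alpha=\rho/r$. The function $x\mapsto V(x)+sx^2/2-\rho zx$ is strongly convex with minimizer $\eta(z)$. Using $\bE[g\eta(g)]=t-\rho$, we see that \eqref{cmp} plus $Q(x)$ is at least
\[
G^*+\frac{K-s}2(r-t)^2+c|x-\eta(g_y)|^2-o(1).
\]
Put $d=|x-x^*|$. By \eqref{contr},
\[
|\eta(g_y)-x^*|\le\sqrt\kappa\,|t\bar x/r-\bar x^*|+o(1)\le\sqrt\kappa\,(d+|r-t|)+o(1).
\]
Hence $(1-\sqrt\kappa)d\le|x-\eta(g_y)|+|r-t|+o(1)$. We conclude that
\begin{equation}\label{growth}
G(x)\ge G^*+c_1|x-x^*|^2-o(1).
\end{equation}

4. \emph{No other stationary point is nearby.} Let $\omega_\alpha(z)=1/(V''(\eta(z))+\alpha)$ and $\Theta(\alpha)=1-\alpha-\alpha\bE\omega_\alpha(g)$. Direct computation gives $\Theta(s)=0$ and $\Theta'(s)=(\kappa-1)/s<0$. Fix $\alpha<s$ so close to $s$ that $\Theta(\alpha)>0$ and $0<\omega_\alpha\le2\eta'/\rho$.

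Let $v=x-x^*$ with $\zeta\le d=|v|\le d_0$, and take $y=(v,0)$. Write $V'(x_i)-V'(x_i^*)=\lambda_iv_i$. The numbers $\lambda_i$ lie in the range of $V''$, and $|\lambda-V''(\eta(g^*))|\le Cd+o(1)$. After the replacement \eqref{cmp}, the quantity $|Av|^2+(\lambda,v^2)$ becomes
\[
(\alpha-\alpha^2)d^2+(\lambda+\alpha,v^2)-2\alpha d\,(g_y,v)+o(1)\ \ge\ d^2\Big[\alpha-\alpha^2-\alpha^2\Big(g_y^2,\frac1{\lambda+\alpha}\Big)\Big]-o(1).
\]
The last inner product equals
\[
\bE\omega_\alpha(g)+\frac{(v,x^*)^2}{t^2d^2}\,\bE[(g^2-1)\omega_\alpha(g)]+O(d)+o(1).
\]
We have $\alpha^2\omega_\alpha\le2\max\eta'/\sigma$ and $\E|g^2-1|\le2$. By the choice of $K$,
\[
|Av|^2+(\lambda,v^2)\ge\alpha\Theta(\alpha)d^2-\frac K{2t^2}(v,x^*)^2-Cd^3-o(1).
\]
The second term of \eqref{fam1} contributes $K(v,x^*)^2/t^2+O(d^3)+o(1)$ to $(\nabla G(x)-\nabla G(x^*),v)$. So for small $d_0$, chosen independently of $\zeta$, this inner product is at least $c_2d^2-o(1)$. It follows that $|\nabla G(x)|\ge c_2\zeta-o(1)$ when $\zeta\le d\le d_0$.

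Together with \eqref{growth}, this proves the second claim with $c_*=c_1d_0^2/2$, $\iota=c_2\zeta/2$, and $k$ large.
\end{proof}

The second family needs only the following property of $A$.

\begin{lemma}\label{lem4}
For all $C_0,\zeta>0$ there is $\iota>0$ such that the following holds whp. If $d\in[-C_0,C_0]^N$ and at most $\iota N$ eigenvalues of $A\tp A+\diag(d)$ are below $-\iota$, then
\[
\tfrac12(d,u^2)\ge-\ell_0\big(|u|^2,(u,\mathbf 1)\big)-\zeta\qquad\mbox{for all }u\in[0,C_0]^N .
\]
\end{lemma}
\begin{proof}
Let $\phi(z)=\min\{1,(-z)_+\}$ and $\Phi_d=N^{-1}{\rm tr}\,\phi(A\tp A+\diag(d))$. Here $A$ is first projected in Frobenius norm onto $\{\|A\|^2\le L_A\}$, which whp changes nothing. By the Hoffman--Wielandt inequality, $\Phi_d$ is $CN^{-1/2}$-Lipschitz in $A$. Gaussian concentration bounds the probability of any fixed deviation by $2e^{-cN^2}$. Also $\Phi_d$ is $1$-Lipschitz in $\|d\|_\infty$. A union bound over a net of size $e^{CN}$ shows that whp $|\Phi_d-\E\Phi_d|\le\iota$ for all $d$. On this event, the hypothesis on $d$ implies $\E\Phi_d\le3\iota$.

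Suppose that the lemma fails for every $\iota$. Then along a sequence $N\to\infty$ there are deterministic $d,u$ that violate the inequality and have $\E\Phi_d\to0$. Pass to a subsequence on which their joint empirical law converges to that of $(D,U)$. The limiting spectrum lies in $[0,\infty)$.

For $z<0$, the transform $m(z)$ is positive and increasing. So $s(z)\in(0,1)$, and $z-s(z)$ is real analytic with positive derivative and tends to $-\infty$ with $z$. By \eqref{mp}, the Stieltjes transform of $D$ extends analytically, with real values, across the half-line $\{z-s(z):z<0\}$. Stieltjes inversion shows that $D$ has no mass there.

Thus for $z<0$ and $s=s(z)$ we have $D-z+s>0$ almost surely. By \eqref{mp}, $\bE(D-z+s)^{-1}=(1-s)/s$. The Cauchy--Schwarz inequality gives
\[
\bE[(D-z)U^2]\ge\frac s{1-s}(\bE U)^2-s\,\bE U^2\ge-\big(\sqrt{\bE U^2}-\bE U\big)_+^2 .
\]
For the last step, put $a=\sqrt{\bE U^2}$ and $e=\bE U$. The middle expression is nonnegative if $e\ge a$, and adding $(a-e)^2$ to it always gives $((1-s)a-e)^2/(1-s)$. Letting $z\uparrow0$ contradicts the choice of $d,u$.
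\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}
Take a schedule from Lemma \ref{lem2}. We prove the bound $\ALG+4\varepsilon$, which suffices.

1. \emph{Regularity.} For $\varphi=u(p,\cdot)$ or $u(p,\cdot)^2$, the functions $x\mapsto\E[\varphi(Y_p)\mid Y_q=x]$ have bounded derivatives of every order. By It\^o's formula, the same is true of $\E[\tilde f(Y_n)\mid Y_q=x]-\tilde f(x)$. The chain rule gives
\[
\nabla^2R_q(x)=\diag(d)+E,\qquad d=d(q,x)\in[-C_0,C_0]^N .
\]
The vector $d$ collects the second derivatives of these conditional expectations, weighted by the first derivatives of $\ell$ and, for $\tilde f$, by one. The matrix $E$ collects the second derivatives of $\ell$. It is an integral of bounded matrices of rank at most two, so its nuclear norm is bounded.

The matrix $E$ is Lipschitz in $x$, and $|d_i(q,x)-d_i(q,x')|\le C\min\{1,|x_i-x_i'|+|x-x'|\}$. The Cauchy--Schwarz inequality then gives \eqref{reg}. The growth bounds follow from those of $\tilde f$, so $R_q$ is regular. The same argument applies to $Q_\theta$.

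As $\theta\to0$, we have $\inf V_\theta''\to\infty$, while the Hessian of the second term of \eqref{fam1} stays bounded. Fix $\theta_0$ such that $Q_{\theta_0}$ is $1$-strongly convex.

2. \emph{The second family.} Kolmogorov's backward equation gives the identity
\begin{equation}\label{master}
\partial_qR_q(x)=-\ell\big(|u|^2,(u,\mathbf 1)\big)-\tfrac12\big(d(q,x),u^2\big),\qquad u_i=u(q,x_i),
\end{equation}
with right derivatives at integers. Its right side is Lipschitz in $q$ on each unit interval, uniformly in $x$ and $N$.

Let $x$ be an $\iota$-local minimizer of $\frac12|Ax-b|^2+R_q$. Only $O(1/\iota)$ eigenvalues of $E$ exceed $\iota$. So for large $N$, at most $2\iota N$ eigenvalues of $A\tp A+\diag(d)$ are below $-2\iota$. For small $\iota$, Lemma \ref{lem4} and \eqref{master} give $\partial_qR_q(x)\le-\varepsilon/(2n)$.

Choose a grid that contains the integers and has a sufficiently small constant mesh $h$. Then $R_{q+h}(x)\le R_q(x)$ for all such $x$ and all grid points $q<n$. Within the second family, every chain therefore satisfies
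\begin{equation}\label{mono}
G_{j+1}(x^{j+1})\le G_{j+1}(x^j)\le G_j(x^j).
\end{equation}

3. \emph{The first family.} Take a grid of mesh $h'$ on $[\theta_0,1]$, and apply Lemma \ref{lem3} at each grid point with a common small $\zeta$. Decrease $\iota$ as needed, with $\iota\le\zeta$. We claim that each member of the chain is within $2\zeta$ of the corresponding $x^*$.

At $\theta_0$ this follows from strong convexity. Suppose that it holds for $x^j$ at $\theta$. Both $G_\theta^*$ and $G_\theta(x)$ are Lipschitz in $\theta$, the latter uniformly for bounded $x$. Hence
\[
G_{\theta+h'}(x^{j+1})\le G_{\theta+h'}(x^j)\le G^*_{\theta+h'}+C(\zeta+h')\le G^*_{\theta+h'}+c_*
\]
for small $\zeta$ and $h'$. Lemma \ref{lem3} completes the induction.

4. \emph{Conclusion.} Let $x$ be the member of the chain at $\theta=1$. Its residual norm is within $C\zeta$ of $\rho$, and its empirical law is within $C\zeta$ of that of $\eta(g)$ in $W_2$. Comparing \eqref{fam2} with \eqref{cost} gives
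\[
\tfrac12|Ax-b|^2+R_0(x)\le\ALG+3\varepsilon+C\zeta\le\ALG+4\varepsilon .
\]
The descent step at $q=0$ and \eqref{mono} preserve this bound. Finally, $F\le G_J$ because $f\le\tilde f$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
We adapt the localization argument for perturbed gradient descent \cite{Jin}. Condition on $A,b$ with $\|A\|^2\le L_A$ and $|b|\le2\sigma$. Fix a stage, and let $\Psi$ be the map \eqref{admm} on $z=(x,y)$.

The $x$-update is a gradient step on $\cL$ of length $1/L_x$. The $y$-update is a gradient step on $\cL$ of length $\beta/(\beta^2-1)<1/(\beta-1)$. Therefore
\begin{equation}\label{desc}
\cL(z)-\cL(\Psi z)\ge c|\Psi z-z|^2,\qquad c|\nabla\cL(z)|\le|\Psi z-z|\le C|\nabla\cL(z)|.
\end{equation}
Also $|\nabla G(x)|\le C|\nabla\cL(z)|$. We show that if $x$ is not an $\iota$-local minimizer, a trial from $z$ is accepted with probability $1-o(1)$, uniformly in $z$.

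1. \emph{Large gradient.} Put $r=|\nabla\cL(z)|$. Whp the perturbation raises $\cL$ by at most $C(\vartheta r+\vartheta^2)$. By \eqref{desc}, the first iteration lowers it by at least $c(r-C\vartheta)_+^2$. So the trial is accepted whp if $r\ge C_1\vartheta$, for a large constant $C_1$.

2. \emph{Small gradient.} Suppose that $r<C_1\vartheta$. For small $\vartheta$ we have $|\nabla G(x)|\le\iota$, so $H=\nabla^2G(x)$ has more than $\iota N$ eigenvalues below $-\iota$. Let $z^k=\Psi^k(z+\vartheta\xi)$. If the trial is rejected, the total decrease along these iterates is at most $C\vartheta^2$. Then \eqref{desc} gives
\begin{equation}\label{loc}
|z^{k_0}-z|\le C\vartheta\sqrt{k_0},
\end{equation}
with $C$ independent of $k_0$.

Let $\mathsf J$ be the Jacobian of $\Psi$ at $z$. For $\mu>1$, consider the symmetric matrix
\[
H+L_x(\mu-1)I+\frac{(\beta-1)(\mu-1)}{(1+\beta)\mu-1}A\tp A .
\]
If $v$ is in its kernel, substitution shows that $\big(v,\ \beta\mu Av/((1+\beta)\mu-1)\big)$ is an eigenvector of $\mathsf J$ with eigenvalue $\mu$. This matrix has more than $\iota N$ negative eigenvalues at $\mu=1+c\iota$, and none for large $\mu$. So $\mathsf J$ has more than $\iota N$ eigenvalues above $1+c\iota$, counted with multiplicity. Schur's inequality gives $\|\mathsf J^{k}\|_F^2\ge\iota N(1+c\iota)^{2k}$.

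Let $C'$ denote constants that depend on $k_0$ but not on $\vartheta$. For $k\le k_0$, both $z^k$ and $\Psi^kz$ lie within $C'\vartheta$ of $z$. The Gaussian vector $\mathsf J^k\xi$ has bounded covariance, so whp $|(\mathsf J^k\xi)^2|\le C'$. By \eqref{reg}, the error $\Delta_k=z^k-\Psi^kz-\vartheta\mathsf J^k\xi$ satisfies
\[
\Delta_0=0,\qquad|\Delta_{k+1}|\le C|\Delta_k|+C'\vartheta^{3/2}.
\]
The vector $\Psi^{k_0}z-z$ does not depend on $\xi$, so its inner product with $\mathsf J^{k_0}\xi$ tends to zero. Also $|\mathsf J^{k_0}\xi|^2=\|\mathsf J^{k_0}\|_F^2/M+o(1)$. It follows that
\[
|z^{k_0}-z|\ge\vartheta\big(c\sqrt\iota\,(1+c\iota)^{k_0}-C'\vartheta^{1/2}-o(1)\big).
\]
This contradicts \eqref{loc} if we choose $k_0$ large and then $\vartheta$ small.

3. \emph{Conclusion.} Each stage starts with $\cL_j=G_j$, and $G_j\le\cL_j$ always holds. So stage $j$ does not increase $G_j$. By the growth bounds on the penalties, $|x|$ stays bounded through the $J$ stages, and there are at most $C/\vartheta^2$ trials. A union bound shows that whp every stage ends at an $\iota$-local minimizer. Theorem \ref{thm1} now applies. \qed

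\subsection{Proof of Theorem \ref{thm3}}\label{pf3}
Let $X$ and $R$ be the variables of $x$ and $Ax-b$. State evolution gives $F(x)\to\frac12\E R^2+\bE f(X)$. We construct a Brownian motion that makes $X$ admissible.

Let $W_1,\dots,W_k$ be the variables of the vectors multiplied by $A\tp$, in order. Let $\mathcal F_l$ be generated by the initial variables of length $N$ and by $\mathsf C'W_1,\dots,\mathsf C'W_l$. Then $X$ is $\mathcal F_k$-measurable. Moreover, $W_l$ is a function of the initial variables of length $M$ and of variables $\mathsf CU$ with $U$ measurable for $\mathcal F_{l-1}$.

Put $X^{(l)}=\E[X\mid\mathcal F_l]$, $D_0=X^{(0)}$, and $D_l=X^{(l)}-X^{(l-1)}$ for $l\ge1$. Gaussian conditional expectations preserve Lipschitz continuity. We may therefore append operations to the method that produce the variables $D_l$, and then
\[
\Xi_0=\mathsf CD_0-\mathsf b,\qquad\Xi_l=\mathsf CD_l\ \ (l\ge1),\qquad\Gamma_l=-\mathsf C'\Xi_l .
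\]
Here $\mathsf b$ is the variable of $b$. The $\Xi_l$ are orthogonal. Put $h_l=\E\Xi_l^2$ and $\tau_l=h_0+\dots+h_l=\sigma^2+\bE(X^{(l)})^2$, so that $\tau_k=T$. Set $\tau_{-1}=0$.

For $m\ge l\ge1$, the variable $D_m$ is orthogonal to every $\mathcal F_{l-1}$-measurable variable. Hence $\Xi_m$ is independent of $W_l$, and so $\Gamma_m$ is uncorrelated with $\mathsf C'W_l$. By joint Gaussianity, the $\Gamma_m$ are independent $\mathcal N(0,h_m)$ variables. In addition, $(\Gamma_m)_{m\ge l}$ is independent of $\mathcal F_l$ and $(\Gamma_m)_{m<l}$ together.

Using independent Brownian bridges, build a Brownian motion $B$ with increment $\Gamma_l$ on $[\tau_{l-1},\tau_l]$. For $\tau\in[\tau_{l-1},\tau_l)$, let $\mathcal G_\tau$ be generated by $\mathcal F_l$ and the path of $B$ up to $\tau$. Let $\mathcal G_T$ contain everything. Then $B$ is a Brownian motion for this filtration, and
\[
\bE(X-X_\tau)^2\le\bE(X-X^{(l)})^2=T-\tau_l\le T-\tau .
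\]
So $(X,B)$ is admissible. On the $l$th interval, $e$ equals $e_l=\bE[X\Gamma_l]/h_l$; intervals with $h_l=0$ are omitted.

Finally, $\mathsf CX-\mathsf b=\sum_l\Xi_l$, so \eqref{se} gives $\E[R\,\Xi_l]=h_l-\bE[X\Gamma_l]=h_l(1-e_l)$. Bessel's inequality yields
\[
\E R^2\ge\sum_lh_l(1-e_l)^2\ge\int_0^T(1-e)_+^2 .
\]
Hence the limit of $F(x)$ is at least $\ALG$. \qed

\end{document}
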